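\documentclass[12pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{A short proof of Olshevsky's formula for time-varying actuator placement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the scheduling of actuators in a continuous-time linear system whose input matrix has no zero columns. The aim is to maximize the trace of the controllability Gramian under a budget on total actuator time. Olshevsky determined all optimal schedules when the on/off variables are relaxed to lie in $[0,1]$, and showed that they are binary. We give a short, self-contained proof of his theorem. Once the budget is priced by a multiplier, the optimization reduces to the fact that a strictly convex parabola attains its maximum over $[0,1]$ only at endpoints.
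\end{abstract}

\maketitle

\section{Introduction}

\subsection{Time-varying actuator placement}
Suppose that the inputs of a linear system can be switched on and off, and that the total time for which they are on is limited. We would like to spend this time so as to make the system as controllable as possible.

To be precise, fix $T>0$, a matrix $A\in\R^{n\times n}$, and a matrix $B\in\R^{n\times m}$ whose columns $b_1,\dots,b_m$ are all nonzero. A \emph{schedule} is a tuple $v=(v_1,\dots,v_m)$ of measurable functions $v_i:[0,T]\to[0,1]$. With $V(t)=\diag(v(t))$, it determines the system $\dot x=Ax+BV(t)u$ and the controllability Gramian
\[
W_V=\int_0^T e^{At}BV(t)V(t)^\top B^\top e^{A^\top t}\,dt,
\]
where we keep the time convention of \cite{O}. Given a budget $\alpha\in(0,mT)$, call a schedule \emph{feasible} if
\[
\sum_{i=1}^m\int_0^T v_i(t)\,dt\le\alpha .
\]
The \emph{relaxed problem} is to maximize $\Tr W_V$ over all feasible schedules. The \emph{original problem} admits only feasible schedules with values in $\{0,1\}$. Schedules that agree almost everywhere are identified throughout.

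The $i$th column of $e^{At}BV(t)$ is $v_i(t)e^{At}b_i$, so
\begin{equation}\label{eq:trace}
\Tr W_V=\sum_{i=1}^m\int_0^T f_i(t)\,v_i(t)^2\,dt,
\qquad\text{where } f_i(t)=\|e^{At}b_i\|_2^2 .
\end{equation}
Each $f_i$ is continuous, and it is positive because $e^{At}$ is invertible and $b_i\neq0$.

\subsection{Previous work}
Ikeda and Kashima \cite{IK18} introduced this scheduling problem, and showed that it can be solved through a relaxation when none of the $f_i$ is constant. Olshevsky \cite[Theorem 2.4]{O} found all solutions of the relaxed problem above, without that hypothesis, in terms of the decreasing rearrangement of the $f_i$. His proof rests on six propositions and three lemmas, among them the equality case of the Hardy--Littlewood inequality. It is the only proof of the theorem that we know of in the literature.

Later work has treated other versions of the problem. Ikeda, Sakurama and Kashima \cite{ISK} use Pontryagin's maximum principle to handle separate budgets together with a cap on the number of active inputs. Ikeda and Kashima \cite{IK26} obtain a thresholding rule for a trace objective in infinite dimensions. The survey \cite{survey} gives a wider view of sparse control.

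The ideas we use are classical. Comparing an integrand pointwise with a threshold is the method of the Neyman--Pearson lemma \cite{NP}, whose counterpart in analysis is the bathtub principle \cite[Theorem 1.14]{LL}. Everett \cite{E} pointed out that a Lagrange multiplier can certify optimality without any convexity assumption on the problem. Lemma \ref{lem:flat} below is an instance of the fact that a jump of a monotone function is a flat piece of its generalized inverse; see, for example, \cite{EH}. We claim no novelty for these devices, and we invoke no result from the works cited.

\subsection{Our contribution and the remainder of this paper}
We prove Olshevsky's theorem in full, using one pointwise inequality and the continuity of Lebesgue measure. We never rearrange a schedule, and we need no integral identity or inequality for rearrangements.

The natural way to shorten the proof in \cite{O} would be to quote the bathtub principle. That principle concerns a linear objective with prescribed mass. One would therefore have to replace $v_i^2$ by $v_i$, show that the budget is exhausted, apply the principle with its equality cases, and then discard the fractional optimizers that it allows. We avoid these steps by applying the multiplier to the quadratic objective itself. The single estimate \eqref{eq:bound} and its equality case then describe all optimal schedules at once, and nothing is left to a quoted theorem. What remains, as it would on the other route, is to match this description with the three cases of the theorem.

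Section \ref{sec:statement} states the theorem and gives an example. Section \ref{sec:proof} contains the proof.

\section{Statement of the main result}\label{sec:statement}

\subsection{The rearrangement}
Let $\mu$ denote Lebesgue measure and let $I=[0,mT)$. Join the $f_i$ into one function on $I$ by setting
\[
F\bigl((i-1)T+t\bigr)=f_i(t),\qquad 0\le t<T,\quad 1\le i\le m.
\]
Then $F$ is measurable and $0<\inf F\le\sup F<\infty$. Write $d(s)=\mu\{F>s\}$. The \emph{rearrangement} of $F$, as defined in \cite[Eq.~(2)]{O}, is
\begin{equation}\label{eq:rearr}
F^*(x)=\int_0^\infty\1_{[0,d(s)]}(x)\,ds=\mu\{s>0: d(s)\ge x\}.
\end{equation}
We use it only for $0<x<mT$. For such $x$ we have $0<F^*(x)<\infty$, because $d(s)=mT$ for $s<\inf F$ and $d(s)=0$ for $s\ge\sup F$.

We call $F^*$ \emph{strictly decreasing to the right} at $\alpha$ if $F^*(\alpha+\epsilon)<F^*(\alpha)$ for all sufficiently small $\epsilon>0$. We call it \emph{strictly decreasing from the left} at $\alpha$ if $F^*(\alpha-\epsilon)>F^*(\alpha)$ for all sufficiently small $\epsilon>0$.

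\subsection{Statement of the main result}

\begin{theorem}[Olshevsky \cite{O}]\label{thm:main}
Let $B$ have no zero columns, let $0<\alpha<mT$, and put $c=F^*(\alpha)$.
\begin{enumerate}
\item If $F^*$ is strictly decreasing to the right at $\alpha$, then the relaxed problem has exactly one optimal solution, namely $v_i=\1_{\{f_i\ge c\}}$.
\item If $F^*$ is strictly decreasing from the left at $\alpha$, then the relaxed problem has exactly one optimal solution, namely $v_i=\1_{\{f_i>c\}}$.
\item If neither condition holds, then the relaxed problem has more than one optimal solution. Its optimal solutions are precisely the schedules
\[
v_i=\1_{\{f_i>c\}}+\1_{S_i},
\]
where the $S_i\subset\{f_i=c\}$ are measurable and $\sum_{i=1}^m\mu(S_i)=\alpha-\mu\{F>c\}$.
\end{enumerate}
In every case, the original and relaxed problems have the same optimal solutions.
\end{theorem}

\subsection{An example}
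Take $A=\diag(0,\tfrac12)$, $B=\diag(\sqrt e,1)$ and $T=2$. Then $f_1(t)=e$ and $f_2(t)=e^t$, and $F^*(x)$ equals $e^{2-x}$ on $(0,1]$, $e$ on $[1,3]$, and $e^{4-x}$ on $[3,4)$. For every budget $\alpha\in[1,3]$ the threshold is $c=e$, and the second actuator is on during $(1,2]$.

If $\alpha=1$, part (2) applies and the first actuator is never used. If $\alpha=3$, part (1) applies and the first actuator is always on. For $1<\alpha<3$, part (3) applies and the first actuator may be used on any set of measure $\alpha-1$.

\section{Proof of the main result}\label{sec:proof}

Recall that $c=F^*(\alpha)>0$, and set
\[
\ell=\mu\{F>c\},\qquad r=\mu\{F\ge c\}.
\]
We first express the hypotheses of the theorem through these two numbers.

\begin{lemma}\label{lem:flat}
We have $\ell\le\alpha\le r$. The function $F^*$ is strictly decreasing to the right at $\alpha$ if and only if $\alpha=r$, and strictly decreasing from the left at $\alpha$ if and only if $\alpha=\ell$.
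\end{lemma}

\begin{proof}
The function $d$ is nonincreasing. By continuity of measure, $d(s)\uparrow\ell$ as $s\downarrow c$, and $d(s)\downarrow r$ as $s\uparrow c$. For $0<x<mT$, the set $\{s>0:d(s)\ge x\}$ in \eqref{eq:rearr} is an interval with endpoints $0$ and $F^*(x)$. If $x<\ell$, it contains some $s>c$. If $\ell<x<r$, it contains every $s\in(0,c)$ and no $s>c$. If $x>r$, it omits some $s\in(0,c)$. Therefore
\[
F^*>c\ \text{ on }(0,\ell),\qquad
F^*=c\ \text{ on }(\ell,r),\qquad
F^*<c\ \text{ on }(r,mT).
\]
Since $F^*(\alpha)=c$, all three assertions follow.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Join the components of a schedule into one function $v:I\to[0,1]$, in the same way as the $f_i$ were joined into $F$. By \eqref{eq:trace}, the relaxed problem is to maximize $\int_I Fv^2$ subject to $\int_I v\le\alpha$.

For each $t\in I$, the parabola $z\mapsto F(t)z^2-cz$ is strictly convex. Its maximum over $[0,1]$ is thus attained only at endpoints, where its values are $0$ and $F(t)-c$. Consequently, every feasible $v$ satisfies
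\begin{equation}\label{eq:bound}
\int_I Fv^2\;\le\;c\alpha+\int_I(Fv^2-cv)\;\le\;c\alpha+\int_I\max(F-c,0).
\end{equation}
As $c>0$, the first inequality is an equality exactly when $\int_I v=\alpha$. The second is an equality exactly when $v(t)$ is a maximizing endpoint for almost every $t$. This means that $v=1$ where $F>c$, that $v=0$ where $F<c$, and that $v\in\{0,1\}$ on $Z=\{F=c\}$. So the right side of \eqref{eq:bound}, which does not depend on $v$, is attained by precisely the schedules
\begin{equation}\label{eq:opt}
v=\1_{\{F>c\}}+\1_S,\qquad S\subset Z,\quad \mu(S)=\alpha-\ell .
\end{equation}

Such sets $S$ exist. Indeed, $0\le\alpha-\ell\le r-\ell=\mu(Z)$ by Lemma \ref{lem:flat}, and $\mu(Z\cap[0,x])$ is continuous in $x$, so a suitable initial piece $Z\cap[0,x]$ will do. Hence \eqref{eq:opt} lists all optimal solutions of the relaxed problem. They are binary, so they are also precisely the optimal solutions of the original problem.

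Lemma \ref{lem:flat} now gives the three cases.
\begin{enumerate}
\item Here $\alpha=r$, so $\mu(S)=\mu(Z)$ and $v=\1_{\{F\ge c\}}$ almost everywhere.
\item Here $\alpha=\ell$, so $\mu(S)=0$ and $v=\1_{\{F>c\}}$ almost everywhere.
\item Here $0<\alpha-\ell<\mu(Z)$. We may take $S$ to be an initial piece $Z\cap[0,x]$ or a final piece $Z\cap[y,mT)$ of measure $\alpha-\ell$. These two pieces either are disjoint or cover $Z$, so they could agree up to a null set only if their measure were $0$ or $\mu(Z)$. They therefore give different solutions.
\end{enumerate}
Splitting $v$ and $S$ back into their $m$ components gives the stated formulas.
\end{proof}

\begin{remark}
The optimal value is the right side of \eqref{eq:bound}. It agrees with the value $\int_0^\alpha F^*$ found in \cite{O}. To see this, note that $d(s)\ge r\ge\alpha$ for $s<c$ and $d(s)\le\ell\le\alpha$ for $s>c$. Tonelli's theorem then gives
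\[
\int_0^\alpha F^*=\int_0^\infty\min(d(s),\alpha)\,ds
=c\alpha+\int_c^\infty d(s)\,ds
=c\alpha+\int_I\max(F-c,0).
\]
\end{remark}

\begin{remark}
The square in \eqref{eq:trace} is what makes every optimal solution binary. Suppose that the relaxed objective is replaced by $\int_I Fv$, the linear form used in \cite{ISK}. The parabola then becomes a line, which is horizontal exactly when $t\in Z$. The same proof shows that the optimal solutions are the functions $\1_{\{F>c\}}+w$ with $0\le w\le\1_Z$ and $\int_I w=\alpha-\ell$. Parts (1) and (2) are unchanged, but in case (3) there is a non-binary solution, given by $w=\frac{\alpha-\ell}{r-\ell}\1_Z$.
\end{remark}

\end{document}
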